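\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}

\title{Oblique-axis Regression Trees for Piecewise Analytic Functions: Polynomial Rates in Every Dimension and the Cost of Corners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The oblique-axis regression tree (ORT) splits each node by the best least squares hyperplane and stops when the impurity gain falls to a threshold $r$. Known risk bounds for such trees are logarithmic in the sample size $N$, unless one assumes sufficient impurity decrease or conditions on the fitted tree. We prove that the unmodified ORT, with a data-driven threshold, converges at a polynomial rate in every fixed dimension $p$. The design is a lattice or uniform random, and the noise is Gaussian. The regression function is piecewise analytic, with arbitrary polyhedral jump surfaces, or with constant jumps across convex or algebraic surfaces whose junctions are polyhedral. The exponent is small and depends on the function. For two-level polyhedral images with $p\ge2$, and thresholds down to a small negative power of $N$, the mean squared error is $O(r^{p/(2p-1)})$. This order is attained, because greedy splitting blunts corners. The same effect shows that sufficient impurity decrease fails for polygons. It also gives a polygonal image on which no threshold achieves an error below $N^{-2/5-o(1)}$, whereas dyadic axis-aligned trees achieve $N^{-1/2+o(1)}$.
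\end{abstract}

\section{Introduction}
A tree whose splits may point in any direction is a natural estimator for a regression function with jumps, since a split can follow an edge. \citet{BRM} proposed such a tree, the ORT, for jump regression with any finite number of predictors. They assumed that the jump location curves or surfaces (JLCs) are pieces of hyperplanes, and applied the method to two- and three-dimensional images. Their analysis rests on the following observation. If no hyperplane split of a convex cell has positive gain, then by the Cram\'er--Wold theorem the function is constant on that cell.

This observation concerns the bias. It does not say how small the cells become before the gain is exhausted, and so it gives no rate in the sample size. A greedy tree might spend a very large number of splits on very little progress. It is also unclear whether the greedy splits really follow the edges. In this paper we address both questions.

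\subsection{Literature review on rates for greedy trees}
Oblique splits go back to \citet{BFOS}. \citet{CCK} bounded the excess training error at depth $k$ by $O(1/k)$ for ridge expansions of bounded variation. This gives a logarithmic rate in $N$, and their faster rates need further assumptions on the fitted tree. \citet{ZLX} proved consistency for continuous functions.

Polynomial rates for greedy trees are usually derived from \emph{sufficient impurity decrease} (SID), which assumes that the best split of every cell removes a fixed fraction of its variance. See \citet{CVFL}, \citet{MW} and \citet{XCT} for axis-aligned splits, and \citet{Chi} for oblique splits. For binary responses, \citet{KM} worked with a weak learning hypothesis. They obtained a polynomial bound on the tree size when the splitting index is $\sqrt{q(1-q)}$, and a much weaker bound for the Gini index, which is the least squares criterion. Lower bounds for greedy axis-aligned trees in growing dimension are given by \citet{TKB}.

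Globally optimized partitions are better understood \citep{Don,CG}. In approximation theory, the ORT appears as the greedy binary space partition \citep{DL}.

\subsection{Contributions of this paper}
We replace SID by the weaker requirement that the best gain dominate the \emph{squared mean absolute deviation} in the cell. This is a quantitative form of the Cram\'er--Wold observation. We show that it holds on all convex cells for a large class of piecewise analytic functions (Theorem~\ref{thm:cw}), and that it suffices for a polynomial rate (Theorem~\ref{thm:rate} and Corollary~\ref{cor:rate}). Nothing is assumed about the shape, balance or depth of the fitted tree. For a piecewise constant function determined by $k$ hyperplanes, under a random design, the exponent depends on $k$ but not on $p$.

We then determine what a corner costs. For two-level polyhedral images, we find the exact worst-case order of the error in terms of the threshold (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In our example the tree never cuts along the sides of a corner. It removes parallel slices until it stops, leaving the tip behind. Thus SID fails even for polygons, and the ORT can be polynomially worse than an axis-aligned method.

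Some of our tools are borrowed. Bounding the gain from below by averaging over half-spaces is the device of \citet{CCK}. Our concave potential is inspired by the index of \citet{KM}, although here it enters only the analysis. The treatment of analytic functions follows \citet{FY}.

\subsection{Organization of this paper}
Section~\ref{sec:method} defines the estimator. Section~\ref{sec:prop} states the general results, and Section~\ref{sec:image} those on images. Section~\ref{sec:end} lists what remains open. All proofs are in Appendix~\ref{app}.

\section{Methodology}\label{sec:method}
We observe $w_i=f(z_i)+\varepsilon_i$, $1\le i\le N$, at design points $z_i\in\Omega=[0,1]^p$. For $B\subset\Omega$, let $|B|$ be its volume, $N_B$ its number of design points and $\bar w_B$ its mean response.

\subsection{Recursive partitioning of the data}
A half-space $H$ divides a node $K$ into $L=K\cap H$ and $R=K\setminus H$. The impurity gain is
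\[
\widehat\Delta(K,H)=\frac{N_LN_R}{N_K^2}(\bar w_L-\bar w_R)^2,
\]
taken to be zero if a child has no design points. Thus $N_K\widehat\Delta(K,H)$ is the decrease in the error sum of squares (SSE). Let $\widehat\Delta(K)=\max_H\widehat\Delta(K,H)$. Starting from $\Omega$, a node is split by a maximizer if $\widehat\Delta(K)>r$, and is a leaf otherwise. Ties are broken arbitrarily. This is Algorithm~1 of \citet{BRM}.

\subsection{The jump preserving estimator}
The estimator $\widehat f_r$ equals $\bar w_K$ on each leaf $K$. Its error is
\[
\MSE(r)=\frac1N\sum_{i=1}^N\big(\widehat f_r(z_i)-f(z_i)\big)^2 .
\]
We do not study the further local smoothing within leaves that \citet{BRM} use in their experiments.

\section{Statistical Properties}\label{sec:prop}
\noindent\textbf{Notations \& Assumptions:}
For a convex body $K\subset\Omega$, let $\E_K$ and $\Var_K$ refer to the uniform distribution on $K$. With $\lambda=|L|/|K|$, put
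\[
f_K=\E_Kf,\qquad e(K)=\E_K|f-f_K|,\qquad \Delta(K,H)=\lambda(1-\lambda)(f_L-f_R)^2,
\]
and $\Delta(K)=\sup_H\Delta(K,H)$. Unless stated otherwise, positive constants $c,C$ may depend on $f,p,\sigma$. ``With high probability'' means with probability tending to one as $N\to\infty$.
\begin{enumerate}[label=A\arabic*:]
\item The errors are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$, independent of the design.
\item Either the design is the lattice $\{1/n,\dots,1\}^p$, with $N=n^p$, and we put $\nu=n$; or it is i.i.d.\ uniform on $\Omega$, and we put $\nu=N$.
\item We have $0\le f\le1$, and $\Omega$ has a partition $\Gamma_1,\dots,\Gamma_P$ of one of two kinds.
\begin{enumerate}[label=(\alph*)]
\item \emph{Polyhedral JLCs.} Each $\Gamma_l$ is a convex polytope. In its interior, $f$ agrees with a function that is real analytic near $\overline\Gamma_l$.
\item \emph{Curved JLCs.} On $\Gamma_l$ we have $f=g+\delta_l$, where $\delta_l$ is a constant and $g$ is real analytic near $\Omega$. Each $\Gamma_l$ is a finite Boolean combination of convex sets and semialgebraic sets. Every point has a neighborhood that meets at most two regions, or in which all regions are finite unions of polyhedra.
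\end{enumerate}
\end{enumerate}
Let $d(z)$ be the distance from $z$ to the common boundaries of the regions, truncated at $1$.

In this notation, SID reads $\Delta(K)\ge c\Var_Kf$ for all $K$. Our first result gives the weaker inequality that does hold in the presence of jumps.

\begin{theorem}\label{thm:cw}
Under A3, there is $\gamma\in(0,1]$ such that
\begin{equation}\label{eq:cw}
\Delta(K)\ge\gamma^2e(K)^2\qquad\text{for every convex body }K\subset\Omega .
\end{equation}
In the following cases, $\gamma$ depends only on the quantities shown.
\begin{enumerate}[label=(\roman*)]
\item Under A3(a) with polynomial pieces of degree at most $D$: $\gamma=c(p,D)/P$.
\item If $f$ is the indicator of a convex set: $\gamma=c(p)$.
\item If $f$ is any function of the indicators of $k$ half-spaces: $\gamma=c(k)$.
\end{enumerate}
\end{theorem}

From now on, $\alpha=2^{-16}\gamma^2$. Inequality \eqref{eq:cw} allows a split to remove a vanishing fraction of the variance, so the variance is a poor measure of progress. We use instead
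\[
\psi(K)=\min_{a\in\R}\Big\{\big[\E_K(f-a)_+\big]^{1/4}+\big[\E_K(a-f)_+\big]^{1/4}\Big\}.
\]

\begin{lemma}\label{lem:pot}
We have $e(K)/2\le\psi(K)^4\le8e(K)$. If $\Delta(K,H)\ge\gamma^2e(K)^2/4>0$, then
\[
|L|^{1-\alpha}\psi(L)+|R|^{1-\alpha}\psi(R)\le|K|^{1-\alpha}\psi(K).
\]
\end{lemma}

The lemma holds however unbalanced the split is. It implies that little volume can end up in small leaves. Call a node \emph{large} if $N_K/N\ge\nu^{-1/4}$. Let $S(r)$ be the fraction of design points lying in leaves that are not large.

\begin{theorem}\label{thm:rate}
Under A1--A3, with high probability, the following hold for all $r\in[\nu^{-1/20},1]$.
\begin{enumerate}[label=(\roman*)]
\item $S(r)\le Cr^{-1/3}\nu^{-\alpha/4}$.
\item $\MSE(r)\le C\big(\sqrt r+S(r)\log N\big)$.
\item $|\widehat f_r(z)-f(z)|\le C\sqrt r\,d(z)^{-p}$ at every point $z$ of a large leaf.
\end{enumerate}
\end{theorem}

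Since $S(r)$ is observable, the threshold can be chosen without knowing $\gamma$.

\begin{corollary}\label{cor:rate}
Let $\widehat r$ minimize $\sqrt r+S(r)\log N$ over the powers of $2$ in $[\nu^{-1/20},1]$. Under A1--A3, with high probability,
\[
\MSE(\widehat r)\le C\nu^{-\alpha/16}.
\]
In particular, for a random design and a function of $k$ half-space indicators, the error is $O(N^{-c(k)})$ in every fixed dimension.
\end{corollary}

Some lower bound on the threshold is necessary, as the next lemma shows.

\begin{lemma}\label{lem:shatter}
Assume A1--A2 and fix $\kappa>0$. There is $C_\kappa$ such that, with high probability, the following holds for every convex $K$. If no split of $K$ lowers the SSE by more than $N^{-\kappa}$, then $|w_i-\bar w_K|\le C_\kappa N^{-\kappa/2}$ for all $z_i\in K$.
\end{lemma}

\begin{remark}
For $p\ge2$, the threshold $r_n=n^{-p-1}$ satisfies the summability assumption of \citet{BRM}. By Lemma~\ref{lem:shatter}, it makes the tree reproduce the noise. Their consistency theorem therefore needs a lower bound on $r_n$ as well. We use none of their asymptotic results.
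\end{remark}

\section{An Application: Denoising Polyhedral Images}\label{sec:image}
The simulated images of \citet{BRM} are a triangle and a tetrahedron. For such images, the order $\sqrt r$ can be improved.

\begin{theorem}\label{thm:upper}
Let $p\ge2$ and $f=\I_A$, where $A$ is a finite union of convex polytopes. Under A1--A2, with high probability,
\[
\MSE(r)\le Cr^{p/(2p-1)}\qquad\text{for all }r\in[\nu^{-\alpha/8},1].
\]
\end{theorem}

This exponent is exact. Put $m=p-1$ and write $z=(y,t)\in[0,1]^m\times[0,1]$. Let $y_1,\dots,y_{2^m}$ be the points of $\{1/4,3/4\}^m$, and let
\[
A_\theta=\{t\le\tfrac12\}\cup\bigcup_i\{t\le\tfrac12+\theta-\|y-y_i\|_\infty\}.
\]
This is a half-cube carrying $2^m$ small pyramids. In the plane, it is a polygon with two right-angled teeth. Put $\rho_N=(\log N)/N$ for the random design and $\rho_N=n^{-(2p-1)/p}$ for the lattice.

\begin{theorem}\label{thm:lower}
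Let $p\ge2$, assume A1--A2, and let $f=\I_{A_\theta}$ with $\theta=\theta(p)$ fixed and sufficiently small.
\begin{enumerate}[label=(\roman*)]
\item SID fails for $f$.
\item With high probability, for all $r\in[C\rho_N,c]$, we have $\MSE(r)\ge cr^{p/(2p-1)}$. Moreover, $A_\theta$ contains a ball of radius $cr^{1/(2p-1)}$ on which $\widehat f_r\le1/4$.
\item Suppose that the design is random, or that it is the lattice and $p=2$. For each $\kappa>0$, with high probability,
\[
\inf_{r\ge0}\MSE(r)\ge N^{-p/(3p-1)-\kappa}.
\]
\end{enumerate}
\end{theorem}

Part (iii) covers thresholds chosen from the data, even with knowledge of $f$. For a planar pixel image, it gives the exponent $2/5$. Dyadic CART, which uses only axis-aligned splits, attains $N^{-1/2}$ up to logarithms for planar images of bounded variation \citep{CG}.

\section{Concluding Remarks}\label{sec:end}
Greedy oblique splitting estimates the jump regression functions in A3 at a polynomial rate in any fixed dimension. It can nevertheless miss the parametric rate by a power of $N$ on a polygon.

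Our results have three limitations. First, the exponent in Corollary~\ref{cor:rate} is far below the ceiling in Theorem~\ref{thm:lower}(iii). Our bounds match as functions of $r$, but we do not determine the best exponent in $N$. Second, analyticity is stronger than the Lipschitz condition of \citet{BRM}, and we make no claim for general Lipschitz pieces. Third, curved junctions of three or more regions are excluded, because thin curved layers of opposite sign may cancel in the gain.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:cw}}
\textbf{Step 1: test functions.} We claim that, for $\chi\in C_c^\infty(\R^k)$ and any affine map $T:\R^p\to\R^k$,
\begin{equation}\label{eq:test}
\big|\E_K[(f-f_K)\,\chi\circ T]\big|\le C(\chi)\sqrt{\Delta(K)} .
\end{equation}
Fourier inversion in polar coordinates gives $\chi(x)=\int_{S^{k-1}}h_u(u\cdot x)\,du$. Here the Fourier transform of $h_u$ is a constant multiple of $|s|^{k-1}\widehat\chi(su)$. The transform of $h_u'$ and its first derivative are bounded in $L^2(\R)$ uniformly in $u$, so $\sup_u\|h_u'\|_1<\infty$. Hence $\chi\circ T$ is, up to an additive constant, a signed mixture of half-space indicators whose total weight is bounded in terms of $\chi$. For each half-space,
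\[
|\E_K(f-f_K)\I_H|=\lambda(1-\lambda)|f_L-f_R|\le\sqrt{\Delta(K)} .
\]
This proves \eqref{eq:test}.

Now fix a nonnegative, nonzero $\chi$ supported in the unit ball of $\R^p$. If $f-f_K$ has one sign and modulus at least $b$ on an ellipsoid $E\subset K$, then \eqref{eq:test} gives
\begin{equation}\label{eq:ell}
b\,|E|/|K|\le C(p)\sqrt{\Delta(K)} .
\end{equation}

\textbf{Step 2: analytic functions on segments.} Let $q$ be analytic near a compact convex set $\Gamma$. Let $F(t)$, $t\in[0,1]$, be the restriction of $q-a$ to an affinely parametrized segment in $\Gamma$. We claim that, uniformly in $a\in\R$ and in the segment,
\begin{equation}\label{eq:remez}
\max_{[0,1]}(|F|+|F'|)\le C(q,\eta)\max_J|F|
\end{equation}
for every interval $J\subset[0,1]$ of length at least $\eta$. For polynomials this is equivalence of norms, and the constant depends only on $\eta$ and the degree.

In general, put $c_j(x,u)=\partial_u^jq(x)/j!$ for $j\ge1$. These functions are holomorphic and bounded by $CR^j$ on a fixed complex neighborhood of $\Gamma\times S^{p-1}$, for some $R\ge1$. At each point, the ideal generated by their germs is generated by finitely many of them.

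We use Cartan's theorem \citep[Section II.D]{GR}. Given generators of an ideal of germs, there are an arbitrarily small closed polydisc and a constant $C$ with the following property. Any function holomorphic near the polydisc whose germ lies in the ideal is a combination of the generators, with holomorphic coefficients bounded by $C$ times its supremum on the polydisc. By compactness, there is thus $D$ with
\[
|c_j|\le CR^j\max_{1\le i\le D}|c_i|\quad\text{on }\Gamma\times S^{p-1}.
\]

For a segment of length at most $1/(4R)$, it follows that $F=\sum b_jt^j$ with $|b_j|\le C4^{-j}\max_{0\le i\le D}|b_i|$. If $F\not\equiv0$, normalize this maximum to $1$. We obtain a normal family on $\{|t|<3\}$, none of whose limits vanishes identically. This proves \eqref{eq:remez} for short segments. A longer segment is covered by a bounded chain of overlapping short ones.

\textbf{Step 3: analytic functions on convex bodies.} Let $B\subset\Gamma$ be convex and contain an ellipsoid $E$ with $|E|\ge\eta|B|$. We claim that there is an ellipsoid $E'\subset E$ such that
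\begin{equation}\label{eq:sign}
|E'|\ge c|B|,\qquad q-a\text{ has one sign and }|q-a|\ge c\sup_B|q-a|\text{ on }E',
\end{equation}
where $c=c(q,p,\eta)$.

Take coordinates in which $E$ is the unit ball, so that $B$ has radius at most $C/\eta$. Apply \eqref{eq:remez} to the segment from the center to a maximizer of $|q-a|$. It gives a point of $\frac12E$ at which $|q-a|\ge c\sup_B|q-a|$. Also by \eqref{eq:remez}, $|\nabla q|\le C\sup_B|q-a|$ on $\frac34E$. A small ball about that point satisfies \eqref{eq:sign}.

\textbf{Step 4: polyhedral JLCs.} Some convex set $B=K\cap\Gamma_l$ has $\int_B|f-f_K|\ge|K|e(K)/P$. By John's theorem, it contains an ellipsoid of volume at least $p^{-p}|B|$. Combining \eqref{eq:sign} and \eqref{eq:ell} gives $e(K)/P\le C\sqrt{\Delta(K)}$. This proves \eqref{eq:cw} under A3(a), and also (i).

For (iii), choose $B$ in the same way among the intersections of $K$ with the at most $2^k$ cells of the arrangement. Let $T$ be the projection onto the span of the $k$ normals, followed by an affine map that makes the image of the uniform law on $B$ isotropic. This image is log-concave. Its density is therefore at least $2^{-8k}$ on the ball of radius $1/9$ \citep[Theorem 5.14]{LV}. For a fixed nonnegative bump $\chi$ supported in that ball, $\chi\circ T$ vanishes outside the chosen cell and $\E_B\,\chi\circ T\ge c(k)$. Since $f$ is constant on the cell, \eqref{eq:test} proves (iii).

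\textbf{Step 5: curved JLCs.} We first note that, for a convex body $B$,
\begin{equation}\label{eq:tame}
|B\cap\Gamma_l|\ge|B|/P\ \Longrightarrow\ B\cap\Gamma_l\text{ contains an ellipsoid of volume at least }c|B|.
\end{equation}
Indeed, put $B$ in John position. The boundary of $B\cap\Gamma_l$ lies in a bounded number of convex surfaces and algebraic hypersurfaces of bounded degree. Within a fixed ball, the $\eta$-neighborhood of each has volume $O(\eta)$, uniformly; for the algebraic case see \citet{Won}. So some point of $B\cap\Gamma_l$ is at distance at least $c$ from that boundary.

For (ii), let $b\le1/2$ be the share of the less frequent value of $f$ in $K$. Then $e(K)\le2b$, and $|f-f_K|=b$ on the other region. Apply \eqref{eq:tame} and \eqref{eq:ell}.

Now assume A3(b), and merge regions with equal $\delta_l$. Say that $\Gamma_1$ has the largest share of $K$. Write
\[
f-f_K=F+\varphi,\qquad F=g+\delta_1-f_K,\qquad \varphi=\delta_l-\delta_1\text{ on }\Gamma_l .
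\]
By \eqref{eq:tame}, \eqref{eq:sign} and \eqref{eq:ell}, we have $\sup_K|F|\le C\sqrt{\Delta(K)}$. Consequently, \eqref{eq:test} and \eqref{eq:ell} also hold with $\varphi$ in place of $f-f_K$, with larger constants.

Cover $\Omega$ by finitely many cubes $Q$, independent of $K$, whose doubles lie in neighborhoods as in A3(b). It suffices to show that $\E_K|\varphi|\I_Q\le C\sqrt{\Delta(K)}$ for each $Q$.
\begin{itemize}
\item If the regions are polyhedral in $2Q$, then $K\cap Q$ is a bounded union of convex sets on which $\varphi$ is constant. Apply \eqref{eq:ell} to their John ellipsoids.
\item If $2Q$ meets $\Gamma_1$ and at most one other region, then $\varphi$ has one sign there. Apply \eqref{eq:test} to a fixed nonnegative $\chi$ supported in $2Q$ and equal to $1$ on $Q$.
\item If $2Q$ misses $\Gamma_1$, then $|\varphi|\ge c$ there. Apply \eqref{eq:tame} to $B=K\cap Q$, and then \eqref{eq:ell}.
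\end{itemize}
These cases are exhaustive, which completes the proof.

\subsection{Proof of Lemma \ref{lem:pot}}
Taking $a=f_K$ gives $\psi(K)^4\le8e(K)$. For a minimizing $a$, we have $\psi(K)^4\ge\E_K|f-a|\ge e(K)/2$.

For the main inequality, rescale $f$ so that $\psi(K)=1$, whence $e(K)\ge1/8$. Assume that $\lambda\le1/2$, and fix a minimizing $a$. Choose a child $J$ at random, with probabilities $\lambda$ and $1-\lambda$, and put
\[
U=\E_J(f-a)_+,\qquad V=\E_J(a-f)_+ .
\]
Then $(\E U)^{1/4}+(\E V)^{1/4}=1$ and $\psi(J)\le U^{1/4}+V^{1/4}$. In particular,
\begin{equation}\label{eq:child}
\psi(L)\le\lambda^{-1/4},\qquad\psi(R)\le(1-\lambda)^{-1/4}.
\end{equation}

Since $\Var(U-V)=\Delta(K,H)\ge(\gamma/16)^2$, one of the two variables, say $U$, has standard deviation $s\ge\gamma/32$. Let $u=\E U\le1$. As $U$ takes two values, $U\le1+s/\sqrt\lambda$. Therefore
\[
\sqrt u-\E\sqrt U=\frac1{2\sqrt u}\,\E\frac{(U-u)^2}{(\sqrt U+\sqrt u)^2}
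\ge\frac{s^2\sqrt\lambda}{8(\sqrt\lambda+s)}\ge2^{-13}\gamma^2\sqrt\lambda .
\]
The last step uses monotonicity in $s$ and $\sqrt\lambda+\gamma/32\le1$. By Jensen's inequality,
\[
u^{1/4}-\E U^{1/4}\ge u^{1/4}-(\E\sqrt U)^{1/2}\ge\tfrac12\big(\sqrt u-\E\sqrt U\big)\ge4\alpha\sqrt\lambda .
\]
Also $\E V^{1/4}\le(\E V)^{1/4}$. Hence
\begin{equation}\label{eq:drift}
\lambda\psi(L)+(1-\lambda)\psi(R)\le1-4\alpha\sqrt\lambda .
\end{equation}
On the other hand, \eqref{eq:child} and $\lambda^{1/5}\log(1/\lambda)\le2$ give
\begin{align*}
(\lambda^{1-\alpha}-\lambda)\,\psi(L)&\le\alpha\lambda^{3/4-\alpha}\log(1/\lambda)\le2\alpha\sqrt\lambda,\\
\big((1-\lambda)^{1-\alpha}-(1-\lambda)\big)\,\psi(R)&\le-\alpha\log(1-\lambda)\le2\alpha\sqrt\lambda .
\end{align*}
Adding these to \eqref{eq:drift} proves the lemma.

\subsection{Proof of Theorem \ref{thm:rate}}
\textbf{Step 1: uniform approximation.} Let $D=\lceil\nu^{0.06}\rceil$. With high probability, $\max_i|w_i|\le C\sqrt{\log N}$ and
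\begin{equation}\label{eq:unif}
\Big|\frac1N\sum_{z_i\in B}f(z_i)^j-\int_Bf^j\Big|\le\nu^{-0.45}\quad(j=0,1,2),\qquad
\Big|\frac1N\sum_{z_i\in B}\varepsilon_i\Big|\le\nu^{-0.45},
\end{equation}
for all intersections $B$ of $\Omega$ with at most $D+1$ half-spaces. Indeed, these sets pick out $N^{O(D)}$ subsets of the design. The Gaussian union bound, and for a random design the Vapnik--Chervonenkis inequality, give deviations $O(\sqrt{D\log N/N})$. On the lattice, the first deviation is $O(1/n)$, because $f$ is piecewise Lipschitz and only $O(n^{p-1})$ pixels meet $\partial B$ or a JLC. We work on this event.

Let $M_L,M_R$ be the integrals of the response over the children, and $V_L,V_R$ their masses, all divided by the mass of $K$. Both the population gain and the empirical gain have the form
\[
M_L^2/V_L+M_R^2/V_R-(M_L+M_R)^2 .
\]
For $b\ge1$, the function $M^2/V$ is $O(b^2)$-Lipschitz on the cone $\{|M|\le bV\}$. So every large node of depth at most $D$ satisfies
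\begin{equation}\label{eq:acc}
\sup_H|\widehat\Delta(K,H)-\Delta(K,H)|\le C\nu^{-1/5}\log N\le r/4,\qquad|\bar w_K-f_K|\le r .
\end{equation}

\textbf{Step 2: the splits of large nodes.} If such a node is split by $H$, then $\Delta(K,H)\ge3r/4$ and $\Delta(K)\le\Delta(K,H)+r/2\le2\Delta(K,H)$. By Theorem~\ref{thm:cw}, Lemma~\ref{lem:pot} applies to this split.

Since $0\le f\le1$, we have $\Delta(K,H)\le\lambda(1-\lambda)$ and $\Delta(K,H)\le\Var_Kf\le e(K)$. Thus each child has volume at least $3r|K|/4$, and $e(K)\ge3r/4$. The volume therefore shrinks by a factor of at most $1-3r/4$ at each step. A large node has volume at least $\nu^{-1/4}/2$. By induction along each path, every large node has depth $O(r^{-1}\log\nu)<D$. So \eqref{eq:acc} holds for all large nodes.

\textbf{Step 3: proof of (i).} Consider the large nodes having a child that is not large, and let $\mathcal A$ consist of those that are maximal under inclusion. They are disjoint and cover all leaves that are not large. By Step 2, each $K\in\mathcal A$ has $|K|\le C\nu^{-1/4}/r$ and $\psi(K)\ge cr^{1/4}$. Applying Lemma~\ref{lem:pot} from the root downwards gives
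\[
\sum_{K\in\mathcal A}|K|^{1-\alpha}\psi(K)\le\psi(\Omega)\le2 .
\]
Hence $S(r)\le2\sum_{K\in\mathcal A}|K|\le Cr^{-1/4-\alpha}\nu^{-\alpha/4}$, which implies (i).

\textbf{Step 4: proof of (ii) and (iii).} By \eqref{eq:unif} and \eqref{eq:acc},
\begin{equation}\label{eq:decomp}
\MSE(r)\le C\sum_{K\text{ large leaf}}|K|\Var_Kf+Cr+CS(r)\log N .
\end{equation}
A large leaf has $\Delta(K)\le2r$, so $\Var_Kf\le e(K)\le\sqrt{2r}/\gamma$. This proves (ii).

For $z\in K$ with $d(z)>0$, the set $B=z+\frac{d(z)}{2\sqrt p}(K-z)$ lies in $K$ and in a single region. By \eqref{eq:sign}, $\E_B|f-f_K|\ge c|f(z)-f_K|$. Thus $e(K)\ge c\,d(z)^p|f(z)-f_K|$, and (iii) follows.

\subsection{Proof of Corollary \ref{cor:rate}}
For $r\ge\nu^{-\alpha/8}$ and large $N$, Theorem~\ref{thm:rate}(i) gives
\begin{equation}\label{eq:S}
S(r)\log N\le C\nu^{-5\alpha/24}\log N\le r .
\end{equation}
Compare $\widehat r$ with the power of $2$ in $[\nu^{-\alpha/8},2\nu^{-\alpha/8})$ and use Theorem~\ref{thm:rate}(ii). The last assertion follows from Theorem~\ref{thm:cw}(iii).

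\subsection{Proof of Lemma \ref{lem:shatter}}
Here and below we use the relative Vapnik--Chervonenkis inequality. For a random design, with high probability,
\begin{equation}\label{eq:rel}
\big|N_B/N-|B|\big|\le C\big(\sqrt{|B|\log N/N}+\log N/N\big)
\end{equation}
for all Boolean combinations $B\subset\Omega$ of a bounded number of half-spaces.

Call a set of design points an \emph{island} if its convex hull contains no other design point. Fix an integer $k$, and order the design points of $K$ by a generic linear form. The first $j$ points form an island. Splitting them off lowers the SSE by at least $j^{-1}(\sum_{i\le j}(w_i-\bar w_K))^2$. Under the hypothesis, the first $\min(k,N_K)$ responses are therefore within $\eta=2\sqrt kN^{-\kappa/2}$ of $\bar w_K$.

It suffices to choose $k$ so that, with high probability, no island of size $k$ has all its responses in an interval of length $2\eta$. Given the design, $j$ specified responses lie in such an interval with probability $O(N^{-\kappa(j-1)/2})$.

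On the lattice, take $k=j^p+1$. Two points of the island have integer coordinates congruent modulo $j$, so the island contains an arithmetic progression of $j$ points. There are at most $N^2$ such progressions. A union bound applies for large $j$.

For a random design, take a simplex of maximal volume with vertices in the island. By \eqref{eq:rel}, its volume is $O(\log N/N)$. By maximality, the island lies in the set where all barycentric coordinates are at most $1$. That set is a simplex with $p^p$ times the volume, so it contains $O(\log N)$ design points. There are thus at most $N^{p+1}(C\log N)^k$ islands of size $k$. A union bound applies for large $k$.

\subsection{Proof of Theorem \ref{thm:upper}}
By \eqref{eq:decomp} and \eqref{eq:S}, it suffices to bound $\sum|K|\Var_Kf$ over disjoint convex bodies with $\Delta(K)\le2r$. We may assume that $r$ is small. Let $b$ be the share of $K$ on which $f$ takes its less frequent value. Then $\Var_Kf\le b\le e(K)\le C\sqrt r$.

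Triangulate $A$ and $\Omega\setminus A$, and fix one simplex $\Sigma$. It is enough to bound the total volume of the sets $B=K\cap\Sigma$, over those $K$ in which $\Sigma$ carries the less frequent value. Let $x_0,\dots,x_p$ be the barycentric coordinates of $\Sigma$, and put
\[
\omega=\frac{\prod_ix_i}{\min_ix_i},\qquad\tau=r^{(p-1)/(2p-1)} .
\]

\textbf{Step 1: a small cap.} Assume $|B|>0$. Let $(d_0,\dots,d_p)$ maximize $\prod_ix_i$ on $\overline B$, and let $\omega^*$ be the value of $\omega$ there. This point is interior to $\Sigma$. The first-order condition therefore gives
\[
\phi:=\sum_ix_i/d_i\le p+1\qquad\text{on all of }K .
\]
In particular, $x_i\le(p+1)d_i$ and $\omega\le C\omega^*$ on $B$.

Let $z$ be the centroid of $B$. A nonnegative affine function on a convex body is at least $1/(p+1)$ of its maximum at the centroid. So $x_i(z)\ge d_i/(p+1)$. Consider the symmetric convex sets
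\[
M=\{v:z\pm v\in K\},\qquad Q=\{v:|x_i(z+v)-x_i(z)|\le d_i/(p+1)\text{ for all }i\}.
\]
Then $z+(M\cap Q)\subset\overline B$ and $|Q|\ge c\prod_id_i$.

The set $M+Q$ has bounded diameter, and the linear part of $\phi$ is at most $p+2$ in modulus on it. The values of $\phi$ at two vertices of $\Sigma$ differ by at least $1/\min_id_i-(p+1)$. Hence $|M+Q|\le C\min_id_i$. The convolution $\I_M*\I_Q$ is even and log-concave, so it is largest at the origin. Therefore
\[
|B|\ge|M\cap Q|\ge\frac{|M||Q|}{|M+Q|}\ge c\,\omega^*|M| .
\]

Let $L=K\cap H$ be a cap of least volume containing $z$. The least cap at a point has volume at most $C(p)$ times that of the Macbeath region $z+M$ \citep{BL}. Thus $|L|\le C|B|/\omega^*$. A half-space containing the centroid of a convex body contains at least a third of its volume \citep{Gru}. Thus $|L\cap B|\ge|B|/3$.

\textbf{Step 2: cells with $\omega^*\ge\tau$.} For small $r$, we have $b|L|\le C\sqrt r\,|B|/\tau\le|B|/6$. Hence
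\[
2r|K|\ge|K|\Delta(K,H)\ge\frac{(|L\cap B|-b|L|)^2}{|L|}\ge c\,\tau|B| .
\]
The sets $B$ from these cells have total volume at most $Cr/\tau=Cr^{p/(2p-1)}$.

\textbf{Step 3: cells with $\omega^*<\tau$.} The sets $B$ are disjoint and lie in $\{\omega\le C\tau\}$. To bound the volume of this set, we may assume that $x_1\le\dots\le x_p\le x_0$. Then $\omega\asymp x_2\cdots x_p$.

The part where $x_i\asymp2^{-k_i}$ for $2\le i\le p$ has volume $O(2^{-k-k_2})$, where $k=\sum_{i\ge2}k_i\ge\log_2(1/\tau)-C$. Write $k_2=\max_ik_i=\lceil k/(p-1)\rceil+j$ with $j\ge0$. For given $k$ and $j$, there are $O((1+j)^p)$ choices of the $k_i$. Summing gives the volume bound $C\tau^{p/(p-1)}=Cr^{p/(2p-1)}$.

\subsection{Proof of Theorem \ref{thm:lower}}
Let $s=\frac12+\theta-t$ be the depth below the tips. For affine $\ell(y)$, put $K_\ell=\Omega\cap\{s<\ell(y)\}$, and let $h$ be the value of $\ell$ at the center of $[0,1]^m$. Call $K_\ell$ \emph{regular of height $h$} if $|\ell-h|\le\delta h$ on $[0,1]^m$. We choose small constants $\delta,\eta,\theta$, in this order and depending only on $p$, and then a large constant $C_1$.

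\textbf{Step 1: the root.} The split $s=\theta$ leaves a population squared error of $O(\theta^p)$. Any optimal population split therefore has child means close to $0$ and $1$. It also has the form $s=\theta+\xi(y)$ with $\xi$ affine and small. Keep the two fitted values and replace $\xi$ by $0$. The squared error drops by at least
\[
\tfrac12\int|\xi|\,dy-C\theta^m\max|\xi|,
\]
which is positive unless $\xi=0$. So the population optimum is unique.

The empirical gain converges uniformly to the population gain, which is continuous on the compact set of hyperplanes meeting $\Omega$. Hence one child of the root is $K_\ell$ with $\ell=\theta+o(1)$. It may contain a part of the half-cube of volume $o(1)$. That part changes all gains by $o(1)$, which is negligible since $\theta$ is fixed. We ignore it below; it is absent from all later nodes $K_\ell$.

\textbf{Step 2: gains in a regular node.} Let $K_\ell$ be regular of height $h\ge C_1\rho_N^{1/(2p-1)}$. It meets $A_\theta$ in $2^m$ tips, of total volume $\asymp h^p$. For any split, let $L$ be the child of smaller volume, and put $V=|L|$ and $M=|L\cap A_\theta|$. Then
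\begin{equation}\label{eq:G}
|K_\ell|\,\Delta(K_\ell,H)=M^2/V+O(h^{2p}).
\end{equation}

Suppose that $L$ contains a point of a tip at height $a$ above the floor $\{s=\ell\}$. That point is the center of a parallelepiped in $K_\ell$ of volume $ca$, and $L$ contains half of it. So $a\le CV$, and
\begin{equation}\label{eq:MV}
M\le Ch^m\min(h,V),\qquad M^2/V\le Ch^{2p-1}.
\end{equation}
The split $s=h/2$ attains this order. Thus $\Delta(K_\ell)\asymp h^{2p-1}$, whereas $\Var_{K_\ell}f\asymp h^p$. These population bounds hold for every small $h$, which proves (i).

We claim that, with high probability, uniformly in $\ell$ and $H$,
\begin{equation}\label{eq:Ghat}
\Big|\frac{N_{K_\ell}}N\widehat\Delta(K_\ell,H)-\frac{M^2}V\Big|\le\eta h^{2p-1}.
\end{equation}
The square root of the first term is $N^{-1/2}$ times the modulus of a unit-norm contrast in the responses. There are $N^{O(1)}$ such contrasts. The noise therefore changes this square root by $O(\sqrt{\log N/N})$, an arbitrarily small multiple of $h^{p-1/2}$ when $C_1$ is large. Without noise, the first term is $\widehat M^2/\widehat V+O(h^{2p})$, where hats denote fractions of design points.

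Fix a small $\eta'>0$. If $V\ge\eta'h$, then $\widehat V=(1+o(1))V$ and $\widehat M=M+o(h^p)$. This follows from \eqref{eq:rel} for the random design. For the lattice it follows from $|\widehat V-V|\le C/n$ and $|\widehat M-M|\le Ch^m/n$.

If $V<\eta'h$, then $M^2/V\le C\eta'h^{2p-1}$ by \eqref{eq:MV}, and we must check that $\widehat M^2/\widehat V$ is small too.
\begin{itemize}
\item For the random design, \eqref{eq:rel} gives either $\widehat M\le C\rho_N$, or both $\widehat M\le2M$ and $\widehat V\ge V/2$.
\item For the lattice, $\widehat M\le Ch^m(V+1/n)$. So either $\widehat M\le Ch^m/n\le CC_1^{-p}h^{2p-1}$, or both $\widehat M\le Ch^mV$ and $\widehat V\ge V/2$.
\end{itemize}
Since $\widehat M^2/\widehat V\le\widehat M$, every alternative suffices. This proves \eqref{eq:Ghat}.

\textbf{Step 3: the chosen split removes a slice.} By \eqref{eq:Ghat}, the chosen split maximizes $M^2/V$ to within $2\eta h^{2p-1}$. Hence $V\asymp h$, and $L$ meets a tip. The child $L$ cannot contain the whole vertical segment above that point, for then $V\ge c$. So $L=\{\ell'(y)\le s<\ell(y)\}$ for an affine $\ell'$.

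The function $\ell-\ell'$ is nonnegative at a point near some $y_i$, and $V\le Ch$. It follows that $\ell'=hu$, where $u$ is affine and bounded by a constant. The slopes of $\ell$ and $\ell'$ are $O(h)$, so
\begin{equation}\label{eq:MVform}
M=\frac{4^m}p\avg_i\big(\ell(y_i)^p-\ell'(y_i)_+^p\big)_++O(h^{p+1}),\qquad V=\int(\ell-\ell')_+\,dy .
\end{equation}

As $\delta,\eta,\theta\to0$, the function $u$ therefore asymptotically maximizes the left side of
\[
\frac{\big(\avg_i(1-u(y_i)_+^p)_+\big)^2}{\int(1-u)_+\,dy}\le\avg_i\Phi(u(y_i)),\qquad
\Phi(x)=\frac{(1-x_+^p)^2}{1-x}\,\I\{x<1\}.
\]
This inequality follows from Jensen's inequality on the $2^m$ subcubes centered at the $y_i$, and from the Cauchy--Schwarz inequality. It is an equality for constant $u$.

The function $\Phi$ increases on $(-\infty,0]$. On $(0,1)$, its derivative has the sign of $\sum_{j=0}^{p-1}x^{-j}-2p$. So $\Phi$ has a unique maximizer $u_*\in(0,1)$, and the unique optimal $u$ is the constant $u_*$. By compactness, $u$ is uniformly close to $u_*$. In particular $0<\ell'<\ell$, and $V=h-h'$, where $h'$ is the central value of $\ell'$.

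Now replace $\ell'$ by the constant $h'$. This leaves $V$ unchanged. By \eqref{eq:MVform} and the strict convexity of $x^p$, it increases $M$ by at least $ch^{p-2}|\nabla\ell'|^2-Ch^{p+1}$. Near-optimality then gives
\[
|\nabla\ell'|^2\le C(\eta+h)h^2 .
\]
For $\eta$ and $\theta$ small in terms of $\delta$, the child $K_{\ell'}$ is therefore regular.

By induction, greedy splitting produces regular nodes $K_0\supset K_1\supset\cdots$, with heights $h_j$ satisfying
\[
c\le h_{j+1}/h_j\le1-c,\qquad\widehat\Delta(K_j)\asymp h_j^{2p-1},
\]
for as long as $h_j\ge C_1\rho_N^{1/(2p-1)}$. Each of these nodes has mean response at most $1/4$ and contains $\asymp Nh_j^p$ design points of $A_\theta$.

\textbf{Step 4: proof of (ii).} For $r\in[C\rho_N,c]$, this chain ends in a leaf with $h_j\asymp r^{1/(2p-1)}$. Its tips contain balls of radius $ch_j$, and they contribute at least $ch_j^p$ to the error.

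\textbf{Step 5: proof of (iii).} Let $\kappa>0$ be small and put $h=N^{-1/(3p-1)-\kappa}$. In both of the stated cases, $h^{2p-1}/\rho_N\to\infty$. So the chain contains a node $K_j$ with $h_j\asymp h$. If the tree stops at $K_j$ or earlier on this chain, then $\MSE(r)\ge ch^p$.

Otherwise $r\le Ch^{2p-1}$, and the slice $K_j\setminus K_{j+1}$ is a node of the tree. Let $X$ be the set of design points of $A_\theta$ in this slice, so that $N_X\asymp Nh^p$. Consider a leaf $K$ within the slice.
\begin{itemize}
\item If $N_K>4N_X$, then $f=1$ on at most a quarter of its design points. Whatever value is fitted, its total squared error is at least $\frac34N_{X\cap K}$.
\item If $N_K\le4N_X$, then no split lowers its SSE by more than $4N_Xr\le CNh^{3p-1}\le N^{-\kappa}$. By Lemma~\ref{lem:shatter}, $\widehat f_r(z_i)-f(z_i)=\varepsilon_i+o(1)$ uniformly on $K$.
\end{itemize}
Given the design, there are $N^{O(1)}$ possibilities for $X$, and $N_X\ge\sqrt N$. By Hoeffding's inequality, with high probability, every such set has $|\varepsilon_i|\ge\sigma/2$ on at least half of its points. Summing over the leaves gives $\MSE(r)\ge cN_X/N\ge ch^p$.

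In all cases, $\MSE(r)\ge cN^{-p/(3p-1)-p\kappa}$ on an event that does not depend on $r$. Since $\kappa$ is arbitrary, (iii) follows.

\end{document}
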